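# Limits of Exact Dynamical System Representation Under Polynomial Changes of Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohtsuka showed that every nonsingular differentially algebraic function on a domain star-shaped at the origin is the terminal output of a quadratic fixed-initial-state constant-input dynamical system (FISCIDS). He also represented one function that is not differentially algebraic. We determine how far the representable class extends if membership must not depend on polynomial coordinates. For every $n\ge2$, we construct a polynomial automorphism $T$ of $\mathbb R^n$ with the following property. A function $\phi$ on $\mathbb R^n$ and its transform $\phi\circ T^{-1}$ are both representable if and only if the argument and the derivatives of $\phi$ up to some order satisfy a closed rational differential system without poles. This is the property on which Ohtsuka's construction rests. A single polynomial shear already destroys the representability of every function that is not differentially algebraic. If the derivatives of $\phi$ have transcendence degree $d$, a rational representation needs at least $d^{1/n}/e$ states either before or after the shear, and the exponent $1/n$ is optimal.

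## I. Introduction

Flows of dynamical systems are widely used to approximate nonlinear functions, for example in neural ordinary differential equations [1]. Ohtsuka [2] studied exact representation by a *fixed-initial-state constant-input dynamical system (FISCIDS)*. He proved that every nonsingular differentially algebraic (DA) function on an open set star-shaped at the origin has a quadratic FISCIDS representation. His proof uses only one consequence of nonsingularity: the argument and finitely many derivatives of the function satisfy a closed rational differential system without poles. We call this property *rational closure*. Adapting an example of Katriel [3], he also represented a function that is not DA, which suggests that much larger classes may be within reach.

The applications proposed in [2] include Lyapunov functions and feedback laws. These are functions on a state space, and nonlinear design routinely changes the state coordinates. A FISCIDS, however, evaluates its function along straight rays. We therefore ask: *How large can a class of representable functions be if it is invariant under polynomial changes of coordinates?*

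The answer is that one change of coordinates already forces rational closure. In two variables, the maps we use are

$$S(\xi)=(\xi_1,\ \xi_2+\xi_1^2),\qquad T(\xi)=\bigl(\xi_1+(\xi_2+\xi_1^2)^3,\ \xi_2+\xi_1^2\bigr).$$

They consist of one and two additive coupling layers [4], respectively. Our results, for $n\ge 2$ variables, are as follows.

1. If $\phi$ is defined on a connected open set and both $\phi$ and $\phi\circ T^{-1}$ are representable, then $\phi$ is rationally closed. On $\mathbb R^n$, the rationally closed functions form the largest class of representable functions that is invariant under polynomial automorphisms (Theorem 5). The single layer $S$ cannot replace $T$ (Example 2).
2. If $\phi$ and $\phi\circ S^{-1}$ have rational representations of dimension at most $N$, then $\phi$ is DA, and its derivatives have transcendence degree at most $\binom{nN}{n}$ (Theorem 2). For fixed $n$, this is sharp up to a constant factor. The shear can raise the required dimension from $2n$ to an arbitrarily large number (Theorem 3).
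3. Both results follow from theorems about arbitrary polynomial vector fields. Differential algebraicity along each field implies joint differential algebraicity if the Lie rank condition holds at one point (Theorem 1). Polynomial realizability along each field implies rational closure if the condition holds at all but finitely many complex points (Theorem 4).

The closest precedents known to us also pass from a bracket-generating family to all directions. Merker [5] proved such a theorem for algebraic functions and vector fields with algebraic flows. Antonelli and Le Donne [6] treated functions that are polynomial along generators of a Lie group. The qualitative part of Theorem 1 is a nonlinear counterpart of the involutivity of characteristic varieties [7]. The main difficulty here lies beyond that part. Differential algebraicity provides equations whose denominators may vanish, and Theorem 4 removes these singularities on the whole, possibly unbounded, domain.

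Section II gives the definitions and the maps $S$ and $T$. Section III proves the dimension bound, Section IV proves the characterization, and Section V concludes.

*Notation and Terminology:* Throughout, $n\ge2$ and $X\subset\mathbb R^n$ is nonempty, open, and connected. We write $\partial_i=\partial/\partial\xi_i$ and use multi-indices $\nu$. Vector fields act as derivations, $e^{tv}$ is the flow of $v$, and $E=\sum_i\xi_i\partial_i$. The *Lie rank* of a family of vector fields at a point is the dimension spanned there by the fields and their iterated brackets. Polynomial vector fields have real coefficients but may be evaluated on $\mathbb C^n$. A *polynomial automorphism* is a polynomial map with a polynomial inverse. The Jacobian of a map $P$ is $P'$.

## II. FISCIDS Representations and Changes of Coordinates

### A. Definitions and Interpretation

**Definition 1 (FISCIDS Representation [2]).** A system

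$$\dot z(\tau)=F(z(\tau))\xi,\qquad z(0)=z_0\in\mathbb R^N,\qquad y(\tau)=h(z(\tau))$$

is a *FISCIDS representation* of $\phi:X\to\mathbb R$, of dimension $N\ge1$, if for each $\xi\in X$ the solution $z(\tau;\xi)$ exists on $[0,1]$ and $y(1)=\phi(\xi)$. It is *rational (R-FISCIDS)* if $F$ and $h$ are rational and their denominators do not vanish on these trajectories. It is *quadratic (Q-FISCIDS)* if $F$ is a polynomial of degree at most two and $h$ is affine.

A function with an R-FISCIDS representation is analytic and also has a Q-FISCIDS representation [2, Theorems 2 and 3]. We call such a function *representable*.

**Definition 2 (DA Function [2]).** An analytic function $\phi:X\to\mathbb R$ is *DA* if, for each $i$, there is a nonzero real polynomial $\Pi_i$ with $\Pi_i(\xi,\phi,\partial_i\phi,\dots,\partial_i^{\rho_i}\phi)=0$. It is *nonsingular* if each $\Pi_i$ can be chosen so that its derivative in the last variable, evaluated on $\phi$, has no zero on $X$.

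For an analytic function $\phi$, define the rings of complex-valued functions

$$A^{(k)}=\mathbb C[\xi,\ \partial^\nu\phi:|\nu|\le k],\qquad A=\bigcup_kA^{(k)}.$$

They are integral domains because $X$ is connected. Let $K$ be the fraction field of $A$, and let $d(\phi)$ be its transcendence degree over $\mathbb C(\xi)$. If $d(\phi)<\infty$, then $\phi$ is DA.

**Definition 3 (Rational Closure).** An analytic function $\phi:X\to\mathbb R$ is *rationally closed* if, for some $\ell$, the vector $\alpha$ of $\xi_1,\dots,\xi_n$ and all $\partial^\nu\phi$ with $|\nu|\le\ell$ satisfies

$$\alpha'(\xi)=F(\alpha(\xi)),\tag{1}$$

where $F$ is a real rational matrix whose denominators have no zero on $\alpha(X)$.

Every nonsingular DA function is rationally closed, with $\ell=\sum_i\rho_i$, by [2, Lemma 1] and repeated differentiation.

**Definition 4 (Realizability Along a Vector Field).** Let $v$ be a polynomial vector field. A function $\phi$ is *realizable along $v$* if there are an analytic map $z:X\to\mathbb R^N$ and real polynomial maps $G$ and $h$ such that

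$$vz=G(\xi,z),\qquad \phi=h(\xi,z).\tag{2}$$

Functions realizable along $\partial_1,\dots,\partial_n$ with a common $z$ are called *Noetherian* [8], [9]. Their Taylor series are the constructible differentially finite series of [10], [11]. A rationally closed function is Noetherian, as one sees by adjoining the reciprocals of the denominators in (1). The converse will follow from Theorem 4. In contrast to these notions, (2) prescribes the derivative of $z$ in one direction only.

### B. Basic Properties

For a polynomial automorphism $P$, let $E_P$ be the polynomial vector field with coefficient vector $P'(\xi)^{-1}P(\xi)$. It is the pullback $P^*E$.

**Lemma 1 (Representations and Vector Fields).**

(a) Let $P$ be a polynomial automorphism, and let $\phi\circ P^{-1}$ have an $N$-dimensional R-FISCIDS representation on $P(X)$. Then $\phi$ is realizable along $E_P$, and $\phi,E_P\phi,\dots,E_P^N\phi$ are algebraically dependent over $\mathbb C(\xi)$.

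(b) Let $\phi$ be rationally closed on $X$. If $Y$ is open and star-shaped at the origin, and $Q$ is a polynomial map with $Q(Y)\subset X$, then $\phi\circ Q$ is representable on $Y$.

*Proof.* (a) The terminal state $w(\eta)=z(1;\eta)$ is analytic and satisfies $w(\tau\eta)=z(\tau;\eta)$. Differentiation at $\tau=1$ gives $Ew=F(w)\eta$. Hence $\tilde w=w\circ P$ satisfies $E_P\tilde w=F(\tilde w)P(\xi)$ and $\phi=h(\tilde w)$. All $E_P^s\phi$ therefore lie in $\mathbb C(\xi,\tilde w)$, whose transcendence degree over $\mathbb C(\xi)$ is at most $N$. The same computation for a Q-FISCIDS representation gives (2).

(b) We use the construction of [2, Theorem 4]. With $F$ from (1), the system

$$\dot\chi=\eta,\quad \dot w=F(w)Q'(\chi)\eta,\qquad \chi(0)=0,\quad w(0)=\alpha(Q(0))$$

has the solution $\chi=\tau\eta$, $w=\alpha(Q(\tau\eta))$. One component of $w(1)$ is $\phi(Q(\eta))$. ∎

We now define two shears and their composition:

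$$\begin{aligned}
S(\xi)&=(\xi_1,\ \xi_2+\xi_1^2,\ \dots,\ \xi_n+\xi_1^n),\\
\tilde S(\xi)&=\Bigl(\xi_1+\sum_{j=2}^n\xi_j^{\,n+j-1},\ \xi_2,\ \dots,\ \xi_n\Bigr),\qquad T=\tilde S\circ S.
\end{aligned}\tag{3}$$

They are polynomial automorphisms that fix the origin and have the identity as their Jacobian there.

**Lemma 2 (Lie Rank).** The pair $E,E_S$ has Lie rank $n$ wherever $\xi_1\ne0$. The pair $E,E_T$ has Lie rank $n$ on $\mathbb C^n\setminus\{0\}$.

*Proof.* For $2\le j\le n$, put $a_j=\xi_1^j\partial_j$ and $b_j=\xi_j^{n+j-1}\partial_1$. Direct computation gives

$$E_S=E-\sum_j(j-1)a_j,\qquad E_T=E_S-S^*b,\qquad b=\sum_j(n+j-2)b_j.$$

A field $w$ with homogeneous coefficients of degree $s$ satisfies $[E,w]=(s-1)w$. Thus a Lie algebra of polynomial fields that contains $E$ contains the homogeneous components of its elements. The algebra generated by $E,E_S$ therefore contains $E,a_2,\dots,a_n$, which are independent where $\xi_1\ne0$.

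Let $\mathfrak g$ be generated by $E,E_T$. Since $S^*b$ has no terms of degree at most $n$, every $a_j$ lies in $\mathfrak g$. Hence $S^*b\in\mathfrak g$.

The map $S$ is the time-one flow of $a=\sum_ja_j$. Give $\xi_1$ weight $1$, the other variables weight $n+1$, and $\partial_i$ the negative of the weight of $\xi_i$. Then $\operatorname{ad}a$ lowers weights, which are bounded below. Consequently,

$$b=\exp(-\operatorname{ad}a)\,S^*b$$

is a finite sum of elements of $\mathfrak g$. Its homogeneous components show that every $b_j$ lies in $\mathfrak g$.

Where $\xi_1\ne0$, the rank is $n$ as before. Where $\xi_j\ne0$ for some $j\ge2$, use $b_j$ and the fields

$$(\operatorname{ad}b_j)^ia_i=i!\,\xi_j^{\,i(n+j-1)}\partial_i+(\text{a polynomial})\,\partial_1,\qquad 2\le i\le n.\qquad∎$$

### C. Two Illustrations

The following examples show that, on $\mathbb R^n$, rational closure lies strictly between nonsingularity and representability.

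**Example 1 (Rationally Closed but Singular).** Let $\phi=\xi_2\tanh\xi_1$. Every derivative of $\phi$ is a polynomial in $\xi_2$ and $\partial_2\phi$, so $\phi$ is rationally closed. Suppose that it satisfied a nonsingular equation $\Pi_1=0$. Differentiating this equation in $\xi_2$ at $\xi_2=\dots=\xi_n=0$ gives an inhomogeneous linear differential equation for $\tanh$, with polynomial coefficients and a nonzero leading coefficient. This is impossible because $\tanh$ has infinitely many complex poles.

**Example 2 (Representable but Not Rationally Closed).** Let $\psi=(e^{\xi_1}-1)/\xi_1$, extended analytically to $\mathbb R^n$. The system

$$\dot\chi=\xi,\quad \dot w_0=w_0\xi_1,\quad \dot w_j=w_0\xi_j\ \ (1\le j\le n),$$

started at $\chi=0$, $w_0=1$, $w_j=0$, ends at $\chi=\xi$ and $w_j=\xi_j\psi$. Hence $f\psi$ is representable for every polynomial $f$ with $f(0)=0$. In particular, both $\phi=\xi_2\psi$ and $\phi\circ S^{-1}=(\xi_2-\xi_1^2)\psi$ are representable.

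Rational closure fails for an arithmetic reason of the kind used in [10]. By (1), all derivatives at the origin of a rationally closed function lie in a finitely generated subring of $\mathbb R$. Such a ring maps onto a finite field, so it cannot contain $\mathbb Q$. However, $\partial_1^s\partial_2\phi(0)=1/(s+1)$ for every $s\ge0$.

## III. A Lower Bound on the State Dimension

### A. Multiplicities and Transcendence Degree

The next lemma is used twice, at a generic point in this section and at individual points in Section IV. Its proof uses the chain-of-ideals method of zero estimates [12]. Related multiplicity bounds appear in [13].

**Lemma 3 (Order of Vanishing).** Let $\mathbb K$ be a field of characteristic zero, and let $R=\mathbb K[[t_1,\dots,t_n]]$. Let $v_1,\dots,v_m$ be vector fields with coefficients in $R$ and Lie rank $n$ at $t=0$. Suppose that $r\ge1$, that $0\ne u\in R$, and that

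$$v_j^ru\in Ru+Rv_ju+\dots+Rv_j^{r-1}u\qquad(1\le j\le m).\tag{4}$$

Then $u$ has a nonzero term of degree at most $n(r-1)$.

*Proof.* In this proof, derivatives are taken in $t$. Define the ideals

$$I_k=(\partial^\nu u:|\nu|\le k),\qquad J_{j,k}=(\partial^\nu v_j^su:|\nu|\le k,\ 0\le s<r).$$

Then $I_k\subset J_{j,k}\subset I_{k+r-1}$. The commutator $[v_j,\partial^\nu]$ has order at most $|\nu|$, so (4) and the Leibniz rule give $v_jJ_{j,k}\subset J_{j,k}$.

If the conclusion fails, $I_{n(r-1)}$ is proper. Choose successively primes $\mathfrak p_n\supset\dots\supset\mathfrak p_0$, with $\mathfrak p_i$ minimal over $I_{i(r-1)}$. Since $\mathfrak p_0\neq0$ and $\dim R=n$, we have $\mathfrak p_i=\mathfrak p_{i+1}=:\mathfrak p$ for some $i$. Then $\mathfrak p$ is minimal over $J_{j,i(r-1)}$ for every $j$.

In a Noetherian ring containing $\mathbb Q$, a derivation that preserves an ideal preserves its minimal primes [14]. Thus every $v_j$ preserves $\mathfrak p$. So do their brackets and all $R$-linear combinations of these, which include every $\partial/\partial t_i$. A nonzero ideal closed under all partial derivatives contains a unit. This contradicts the properness of $\mathfrak p$. ∎

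**Theorem 1 (Differential Algebraicity Along Vector Fields).** Let the polynomial vector fields $v_1,\dots,v_m$ have Lie rank $n$ at some point. Let $\phi:X\to\mathbb R$ be analytic, and let $r\ge1$. If $\phi,v_j\phi,\dots,v_j^r\phi$ are algebraically dependent over $\mathbb C(\xi)$ for each $j$, then $d(\phi)\le\binom{nr}{n}$.

*Proof.* There are $\binom{nr}{n}$ multi-indices with $|\nu|\le n(r-1)$. It therefore suffices to show that $K$ is algebraic over the fraction field of $A^{(n(r-1))}$. Suppose it is not. Since the characteristic is zero, there is a nonzero derivation $\delta:K\to K$ that vanishes on this subfield.

Consider the Taylor homomorphism

$$\mathcal T:K\to K[[t_1,\dots,t_n]],\qquad \mathcal Tf=\sum_\nu(\partial^\nu f)\frac{t^\nu}{\nu!}.$$

It satisfies $\mathcal Tv_j=\tilde v_j\mathcal T$, where $\tilde v_j=\sum_iv_{ji}(\xi+t)\,\partial/\partial t_i$. The fields $\tilde v_j$ have Lie rank $n$ over $K$ at $t=0$. Let $\delta$ act on series coefficientwise, so that it commutes with each $\tilde v_j$. The series $u=\delta\mathcal T\phi$ is nonzero and has no terms of degree at most $n(r-1)$.

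Fix $j$. Let $\rho\le r$ be the least integer for which $v_j^\rho\phi$ is algebraic over $\mathbb C(\xi,\phi,\dots,v_j^{\rho-1}\phi)$. Its minimal polynomial gives a relation $\Pi(\xi,\phi,\dots,v_j^\rho\phi)=0$. Let $\beta_s\in K$ be the derivative of $\Pi$ in the variable corresponding to $v_j^s\phi$, evaluated on $\phi$. Then $\beta_\rho\ne0$. Applying $\delta\mathcal T$ to the relation gives

$$\sum_{s=0}^\rho(\mathcal T\beta_s)\,\tilde v_j^su=0.$$

The series $\mathcal T\beta_\rho$ is a unit. Dividing by it and applying $\tilde v_j^{r-\rho}$ gives (4), which contradicts Lemma 3. ∎

**Theorem 2 (Dimension Bound Under One Shear).** Suppose that $\phi$ on $X$ and $\phi\circ S^{-1}$ on $S(X)$ have R-FISCIDS representations of dimension at most $N$. Then $\phi$ is DA, and

$$d(\phi)\le\binom{nN}{n},\qquad\text{so that}\qquad N\ge d(\phi)^{1/n}/e.$$

*Proof.* By Lemmas 1(a) and 2, Theorem 1 applies to $E,E_S$ with $r=N$. Finally, $\binom{nN}{n}\le(eN)^n$. ∎

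The bound places no restriction on the degrees of $F$ and $h$. It shows that no representable non-DA function remains representable after the shear. For example, if $\phi$ is the non-DA function of [2, Lemma 2], then $\phi(\eta_1,\eta_2-\eta_1^2)$ has no R-FISCIDS representation of any dimension. Since polynomial maps are representable, representability is not preserved by composition.

### B. Sharpness

**Theorem 3 (Optimality of the Exponent).** For every $k\ge1$, each of the following holds for some function $\phi$ on $\mathbb R^n$.

(a) $d(\phi)=\binom{n+k}{n}$, and both $\phi$ and $\phi\circ S^{-1}$ have R-FISCIDS representations of dimension $n(nk+2)$.

(b) $\phi$ has an R-FISCIDS representation of dimension $2n$. The function $\phi\circ S^{-1}$ is representable but needs dimension at least $\binom{n+k-1}{n-1}^{1/n}/e$.

*Proof.* Let $\mathcal N=\{\nu:|\nu|\le k\}$ for (a) and $\mathcal N=\{\nu:|\nu|=k\}$ for (b). Choose distinct numbers $\lambda_\nu>0$, and put

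$$\phi=\sum_{\nu\in\mathcal N}\xi^\nu L_\nu,\qquad L_\nu=\log\Bigl(1+\lambda_\nu(\xi_1^2+\dots+\xi_n^2)^{n^2k}\Bigr).$$

Modulo $\mathbb C(\xi)$, we have $\partial^\mu\phi\equiv\sum_\nu(\partial^\mu\xi^\nu)L_\nu$. Descending induction on $|\nu|$ gives $K=\mathbb C(\xi)(L_\nu:\nu\in\mathcal N)$.

The arguments of the logarithms vanish simply on disjoint complex hypersurfaces. Analytic continuation can therefore add any element of the lattice $2\pi\sqrt{-1}\,\mathbb Z^{\mathcal N}$ to $(L_\nu)$. No nonzero polynomial vanishes on a translate of this lattice. Thus the $L_\nu$ are algebraically independent over $\mathbb C(\xi)$, and $d(\phi)=|\mathcal N|$.

Let $P$ be the identity or $S$, and put $\eta=P(\xi)$. Each $\xi^\nu$ is a polynomial in $\eta$ of degree at most $nk$. Splitting it into homogeneous parts $f_{s\nu}$ of degree $s$ gives

$$\phi\circ P^{-1}=\sum_{s=0}^{nk}u_s,\qquad u_s=\sum_\nu f_{s\nu}\cdot(L_\nu\circ P^{-1}).$$

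With $E$ acting in $\eta$, we have $(E-s)u_s=\sum_\nu f_{s\nu}E(L_\nu\circ P^{-1})$. This is a rational function with a positive denominator and a numerator that vanishes to order greater than $n^2k\ge ns$ at the origin. Each monomial of the numerator is thus divisible by some $\eta_i^{s+1}$, and

$$(E-s)u_s=\sum_{i=1}^n\eta_i^{s+1}R_{si}(\eta)$$

with rational functions $R_{si}$ having no real poles.

Let $w_{si}(\eta)=\int_0^1R_{si}(\tau\eta)\eta_i\,d\tau$, so that $Ew_{si}=\eta_iR_{si}$. The function $u_s-\sum_i\eta_i^sw_{si}$ is annihilated by $E-s$ and is therefore homogeneous of degree $s$. It also vanishes to order greater than $s$ at the origin, so it is zero. Hence

$$\dot\chi=\eta,\qquad \dot w_{si}=R_{si}(\chi)\eta_i,\qquad y=\sum_{s,i}\chi_i^sw_{si},$$

with zero initial state, represents $\phi\circ P^{-1}$ in dimension $n(nk+2)$. This proves (a).

In case (b) with $P$ the identity, only $s=k$ occurs, so $2n$ states suffice. The proof of Theorem 2 then applies with a better bound for $E$. Indeed, $(E-k)\phi$ is rational, so $\phi$ and $E\phi$ are already dependent. If $\phi\circ S^{-1}$ has a representation of dimension $N$, Theorem 1 with $r=N$ gives $\binom{n+k-1}{n-1}\le(eN)^n$. ∎

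## IV. Functions Representable in All Polynomial Coordinates

Example 2 shows that finite transcendence degree does not imply rational closure. To obtain rational closure, we first deform $\phi$ within the solutions of its own differential equations, and then use the deformation to construct algebraic coordinates. Sections IV-A and IV-B assume the following hypothesis.

**(H)** The function $\phi:X\to\mathbb R$ is realizable along each of the nonzero polynomial vector fields $v_1,\dots,v_m$, and these have Lie rank $n$ outside a finite set $\Xi\subset\mathbb C^n$.

The maps $z^{(j)}$ realizing $\phi$ along the different $v_j$ need not be related. Since all $v_j^s\phi$ lie in $\mathbb C[\xi,z^{(j)}]$, Theorem 1 shows that $d=d(\phi)$ is finite.

### A. Complete Deformations

**Definition 5 (Complete Deformation).** Let $q\in\mathbb C^n$ be a point at which a holomorphic extension of $\phi$ is given. A *complete deformation* at $q$ is a holomorphic germ $\Phi(\xi,c)$ at $(q,0)\in\mathbb C^n\times\mathbb C^d$ with the following properties.

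1. $\Phi(\xi,0)=\phi(\xi)$.
2. Every polynomial relation among $\xi$ and the $\partial^\nu\phi$ also holds among $\xi$ and the $\partial^\nu\Phi$.
3. The *variations* $u_l=(\partial\Phi/\partial c_l)(\cdot,0)$, $1\le l\le d$, are linearly independent over $\mathbb C$.

A series in $\mathbb C[[\xi-q,c]]$ with these properties is a *formal complete deformation*.

All three properties are preserved by analytic continuation along paths in $\{c=0\}$.

**Lemma 4 (Existence of Complete Deformations).** Under (H), there is an integer $k$ such that $K$ is the fraction field of $A^{(k)}$ and the following holds. At every $p\in X$ there is a formal complete deformation for which the matrix $[\partial^\nu u_l(p)]_{|\nu|\le k,\ l\le d}$ has rank $d$.

*Proof.* *Step 1: Algebraic models.* Choose $k_0$ so that $K$ is algebraic over the fraction field of $A^{(k_0-1)}$. For each derivative $f$ of $\phi$ of order $k_0$, choose a nonzero polynomial $g_f$ over $A^{(k_0-1)}$ of least degree with $g_f(f)=0$. Differentiation gives $g_f'(f)\,\partial_if\in A^{(k_0)}$.

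Put $\Delta_0=\prod_fg_f'(f)\ne0$. Then $A^{(k_0)}[1/\Delta_0]$ is closed under all $\partial_i$, so it equals $A[1/\Delta_0]$. In particular, $K$ is the fraction field of $A^{(k_0)}$.

By generic smoothness, we may multiply $\Delta_0$ by a nonzero element of $A^{(k_0)}$ so that

$$V=\operatorname{Spec}A[1/\Delta_0]\longrightarrow\mathbb C^n$$

is a submersion of smooth complex varieties, with fibers of dimension $d$. Likewise, there are nonzero multiples $\Delta_j\in A[z^{(j)}]$ of $\Delta_0$ such that

$$W_j=\operatorname{Spec}A[z^{(j)},1/\Delta_j]\longrightarrow V$$

is a submersion of smooth varieties. The derivations $\partial_i$ define commuting vector fields on $V$ that lift the coordinate fields. By (2), $v_j$ defines a vector field on $W_j$ that projects to $v_j$ on $V$.

Fix $p\in X$ and a complex ball $U$ centered at $p$ to which $\phi$ and all $z^{(j)}$ extend holomorphically. Put $\Delta=\Delta_1\cdots\Delta_m$, which is not identically zero, and let $\Gamma\subset U$ be its zero set. Evaluation of functions defines holomorphic maps $\sigma:U\setminus\Gamma\to V$ and $\sigma_j:U\setminus\Gamma\to W_j$.

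*Step 2: Deformations outside $\Gamma$.* Let $q\in U\setminus\Gamma$, and take coordinates $c$ centered at $\sigma(q)$ on the fiber of $V$ over $q$. Let $\pi(\xi,c)$ be the point reached from $c$ by following each $\partial_i$ for time $\xi_i-q_i$. Then $\pi(\xi,0)=\sigma(\xi)$.

Regard $\phi$ as a regular function on $V$, and put $\Phi^0=\phi\circ\pi$. Since $\partial^\nu\Phi^0=(\partial^\nu\phi)\circ\pi$, properties 1 and 2 hold. A linear relation among the variations gives a tangent vector to the fiber that annihilates all $\xi_i$ and $\partial^\nu\phi$. Such a vector is zero, so property 3 holds.

Any complete deformation $\Phi$ at $q$ defines, by property 2, a holomorphic map to $V$ that intertwines the fields $\partial_i$. This map is determined by its restriction to $\xi=q$. Hence

$$\Phi(\xi,c)=\Phi^0(\xi,\gamma(c))\tag{5}$$

for a holomorphic germ $\gamma$ fixing $0$. By property 3, $\gamma$ is invertible.

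Let $\Omega\supset U\setminus\Gamma$ be the open set of points of $U$ that admit a complete deformation. Each point of $\Omega$ lies in a ball $O$ such that one complete deformation $\Phi$ is defined near $O\times\{0\}$. Let $\Psi$ be a complete deformation at any point of $O$. Applying (5) at a nearby point outside $\Gamma$, and then the identity theorem, gives $\Psi=\Phi(\xi,\gamma(c))$ for some invertible $\gamma$. Thus $\Psi$ extends along all of $O\times\{0\}$. Consequently, complete deformations can be continued along every path in $\Omega$.

*Step 3: Crossing $\Gamma$.* Fix $j$, and write $v,z,G,h$ for the corresponding data in (2). Let $q'\in U\setminus\Gamma$ with $v(q')\ne0$, and let $\Phi$ be a complete deformation at $q'$. We claim that there is a holomorphic germ $\zeta(\xi,c)$ with

$$v\zeta=G(\xi,\zeta),\qquad \Phi=h(\xi,\zeta),\qquad \zeta(\xi,0)=z(\xi).\tag{6}$$

Let $\pi$ now denote the map to $V$ defined by $\Phi$, and let $H$ be a small hypersurface through $q'$ transverse to $v$. The submersion $W_j\to V$ is locally the projection of a product. Therefore $\pi$, restricted to $\xi\in H$, has a lift $\omega$ to $W_j$ with $\omega(\xi,0)=\sigma_j(\xi)$. Extend the lift by

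$$\omega(e^{tv}\xi,c)=e^{tv}\omega(\xi,c).$$

The maps $\pi(\cdot,c)$, $\sigma_j$, and $W_j\to V$ all intertwine the flows of $v$. Hence the extension still lifts $\pi$ and equals $\sigma_j$ at $c=0$. Since (2) holds on $W_j$, the germ $\zeta=z\circ\omega$ satisfies (6).

Now let $q\in\Gamma$, and suppose that the germ of the $v$-trajectory through $q$ is not contained in $\Gamma$. For small $t_0>0$, the point $q'=e^{-t_0v}q$ lies outside $\Gamma$, and $v(q')\ne0$. Take $\Phi$ and $\zeta$ at $q'$ as above, and solve

$$\dot\xi=v(\xi),\qquad\dot\zeta=G(\xi,\zeta)$$

from the initial points $(\xi,\zeta(\xi,c))$ with $\xi\in H$. For $(\xi,c)=(q',0)$, the solution is $(e^{tv}q',z(e^{tv}q'))$, which exists on $[0,t_0]$. The neighboring solutions therefore exist on this interval and depend holomorphically on time and initial data.

The map $(t,\xi)\mapsto e^{tv}\xi$, with $\xi\in H$, is locally biholomorphic along this arc. Thus $\zeta$, and with it $\Phi=h(\xi,\zeta)$, continues to $(q,0)$. This proves $q\in\Omega$.

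*Step 4: The remaining points.* By Step 3, $\Omega$ contains the complement of the analytic set

$$\Gamma_0=\{q\in U:\ (v_j^s\Delta)(q)=0\text{ for all }j\text{ and all }s\ge0\}\subset\Gamma.$$

Suppose that $\Gamma_0$ has a component of dimension $n-1$. Near a general point of that component, $\Gamma$ is a smooth hypersurface contained in $\Gamma_0$. All $v_j$, and hence all their brackets, are tangent to it. Since $n\ge2$, the Lie rank is then less than $n$ at infinitely many points, contrary to (H).

Thus $\Gamma_0$ has complex codimension at least two. By general position, $U\setminus\Gamma_0$ is connected and simply connected. Step 2 and the monodromy theorem give a single-valued complete deformation

$$\Phi=\sum_\mu\Phi_\mu(\xi)c^\mu$$

along $(U\setminus\Gamma_0)\times\{0\}$. Holomorphic functions extend across analytic sets of codimension at least two [15, Ch. 7], so every $\Phi_\mu$ extends to $U$. Properties 1–3 are conditions on these coefficients and persist by the identity theorem. Expansion at $p$ gives a formal complete deformation.

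*Step 5: A uniform order.* Return to the notation of Step 3. Let $h_s=(v+G\cdot\partial/\partial z)^sh$, with $\xi$ and $z$ treated as indeterminates. The gradients $\partial h_s/\partial z$ generate a finitely generated module over the polynomial ring. Hence, for all large $r$, there are polynomials $\beta_s$ with

$$\frac{\partial h_r}{\partial z}=\sum_{s<r}\beta_s\frac{\partial h_s}{\partial z}.$$

Choose one $r$ that works for every $j$. It does not depend on $p$.

At a point $q'\notin\Gamma$ with $v(q')\ne0$, (6) gives $v^s\Phi=h_s(\xi,\zeta)$. Differentiating in $c$ at $c=0$ shows that every linear combination $u$ of the variations satisfies

$$v^ru=\sum_{s<r}\beta_s(\xi,z(\xi))\,v^su.$$

This holds near $q'$, and therefore on $U$. If $p\notin\Xi$, Lemma 3 shows that every nonzero such $u$ has a nonzero derivative of order at most $n(r-1)$ at $p$. The rank condition thus holds with $k=n(r-1)$. At each of the finitely many $p\in\Xi\cap X$, it holds for some finite order by property 3. Let $k$ be the maximum of these orders and $k_0$. ∎

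### B. From Deformations to Rational Closure

Fix $k$ as in Lemma 4, and let $B$ be the integral closure of $A^{(k)}$ in $K$. It is a finitely generated $\mathbb C$-algebra of dimension $n+d$. Its elements are analytic on $X$, because rings of convergent power series are integrally closed. For a ring $R\subset K$ of analytic functions and $p\in X$, write

$$R_p=\{a/b:\ a,b\in R,\ b(p)\ne0\}.$$

The first half of the next proof adapts the normalization argument of Artin and Mazur for algebraic functions [16].

**Lemma 5 (Equality of Local Rings).** Under (H), $A_p=B_p$ for every $p\in X$.

*Proof.* The formal deformation of Lemma 4 defines a $\mathbb C[\xi]$-algebra homomorphism

$$\iota:A\to\mathbb C[[\xi-p,c]],\qquad \iota(\partial^\nu\phi)=\partial^\nu\Phi.$$

Setting $c=0$ in $\iota(f)$ gives the Taylor series of $f$, so $\iota$ is injective. Since the target is integrally closed, $\iota$ extends to $B$ with the same property at $c=0$. It therefore extends to a local homomorphism on $B_p$.

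By the rank condition, there are derivatives $y_1,\dots,y_d$ of $\phi$, of order at most $k$, such that the elements $\xi_i-p_i$ and $\iota(y_l)-y_l(p)$ generate the maximal ideal of the target. Hence the induced map on the completion,

$$\widehat{B_p}\to\mathbb C[[\xi-p,c]],\tag{7}$$

is surjective. The completion of a local ring of a normal variety is an integral domain [17, Ch. VIII, §13]. Both rings in (7) have dimension $n+d$, so (7) is an isomorphism. If $f=a/b\in A$ with $a,b\in B$, then $a\in b\widehat{B_p}\cap B_p=bB_p$. Thus $A_p\subset B_p$.

For the reverse inclusion, put $\Lambda=\mathbb C[\xi,y]_p\subset A_p$. By (7), the inclusion $\Lambda\subset B_p$ induces an isomorphism of completions, so it is étale. The local structure theorem for étale maps [18] gives an element $\theta\in B_p$ and a monic polynomial $g\in\Lambda[\Theta]$ such that $g(\theta)=0$, $g'(\theta)$ is a unit, and $B_p$ is a localization of $\Lambda[\theta]$.

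Map $A_p[\Theta]/(g)$ to $B_p$ by $\Theta\mapsto\theta$, and let $C$ be its localization at the preimage of the maximal ideal. Then $C$ is flat and local over $A_p$, hence faithfully flat. The induced local homomorphism $\varpi:C\to B_p$ is surjective. The derivations of $A_p$ extend to $C$ by

$$\partial_i\Theta=-(\partial_ig)(\Theta)/g'(\Theta),$$

where $\partial_i$ acts on the coefficients of $g$. They commute with $\varpi$. Therefore $I=\ker\varpi$ is closed under all $\partial_i$. By the Leibniz rule, so is its annihilator $J\subset C$.

Write $g=(\Theta-\theta)g_1$ in $K[\Theta]$, and choose $0\ne b\in A$ with $bg_1\in A_p[\Theta]$. If $f\in A_p[\Theta]$ and $f(\theta)=0$, then $g$ divides $bg_1f$ in $K[\Theta]$. Since $g$ is monic, it also divides $bg_1f$ in $A_p[\Theta]$. Hence $bg_1\in J$.

The image $\varpi(bg_1)=bg'(\theta)$ is a nonzero analytic germ, so one of its derivatives is nonzero at $p$. The corresponding derivative of $bg_1$ is a unit of $C$ that lies in $J$. Thus $I=0$, and $B_p\cong C$ is faithfully flat over $A_p$. Finally, if $a_1/a_2\in B_p$ with $a_1,a_2\in A$, then $a_1\in a_2B_p\cap A_p=a_2A_p$. Thus $B_p\subset A_p$. ∎

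**Theorem 4 (Rational Closure from Realizability Along Vector Fields).** Let $n\ge2$, and let $X\subset\mathbb R^n$ be open and connected. Suppose that $\phi:X\to\mathbb R$ is realizable along each of finitely many polynomial vector fields whose Lie rank is $n$ outside a finite subset of $\mathbb C^n$. Then $\phi$ is rationally closed.

*Proof.* After discarding zero fields, (H) holds. The rings $A^{(k)}$, $A$, and $B$ are closed under complex conjugation because $\phi$ is real. If finitely many elements $b_i$ of an ideal have no common zero on $X$, then that ideal contains the zero-free function $\sum_i\bar b_ib_i$.

Let $B_X$ be the localization of $B$ at its elements that have no zero on $X$. It is a Noetherian ring of functions on $X$. For $f\in A$, the ideal $\{b\in B:bf\in B\}$ is finitely generated and, by Lemma 5, has no common zero on $X$. Hence $A\subset B_X$.

Let $w_1,\dots,w_s$ generate $B$ as a $\mathbb C$-algebra. By Lemma 5, the ideal

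$$\mathfrak a=\{a\in A:\ aw_1,\dots,aw_s\in A\}$$

has no common zero on $X$. Finitely many of its elements generate $\mathfrak aB_X$, and these have no common zero either. Thus $\mathfrak a$ contains a zero-free function $a$.

Choose $\ell$ with $a,aw_1,\dots,aw_s\in A^{(\ell)}$. Then $B\subset A^{(\ell)}[1/a]$. Every element of $B_X$, and in particular every derivative of $\phi$, is therefore a quotient $f_1/f_2$ with $f_1,f_2\in A^{(\ell)}$ and $f_2$ zero-free. A real function of this form equals $\operatorname{Re}(f_1\bar f_2)/|f_2|^2$, which is a quotient of real polynomials in $\alpha$. This gives (1). ∎

### C. The Largest Invariant Class

**Theorem 5 (Characterization by One Change of Coordinates).** Let $n\ge2$, and let $T$ be given by (3).

(a) Let $X$ be open and connected. If $\phi$ is representable on $X$ and $\phi\circ T^{-1}$ is representable on $T(X)$, then $\phi$ is rationally closed. The converse holds if $X$ and $T(X)$ are star-shaped at the origin.

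(b) For $\phi:\mathbb R^n\to\mathbb R$, the following are equivalent:

1. $\phi$ and $\phi\circ T^{-1}$ have Q-FISCIDS representations.
2. $\phi$ is rationally closed.
3. $\phi\circ Q$ has a Q-FISCIDS representation for every polynomial map $Q:\mathbb R^n\to\mathbb R^n$.

In particular, the rationally closed functions form the largest class of representable functions on $\mathbb R^n$ that is invariant under polynomial automorphisms.

*Proof.* In (a), Lemma 1(a) shows that $\phi$ is realizable along $E$ and $E_T$. By Lemma 2, Theorem 4 applies with $\Xi=\{0\}$. The converse is Lemma 1(b).

In (b), part (a) gives $1\Rightarrow2$, Lemma 1(b) gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. Condition 3 is invariant under polynomial automorphisms, and every member of an invariant class of representable functions satisfies condition 1. ∎

**Remark 1.** The change of coordinates can be arbitrarily small. The maps $T_\varepsilon(\xi)=T(\varepsilon\xi)/\varepsilon$ tend to the identity uniformly on compact sets as $\varepsilon\to0$. A dilation carries the pair $E,E_T$ to $E,E_{T_\varepsilon}$, so Theorem 5 holds for $T_\varepsilon$ whenever $\varepsilon\ne0$.

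Remark 1 of [2] allows the input $\xi-\xi_0$ for a base point $\xi_0$. Freedom to move this point imposes the same restriction.

**Corollary 1 (Several Base Points).** Let $n\ge2$. If a function on a connected open set has R-FISCIDS representations for $n+1$ affinely independent base points, then it is rationally closed. The conclusion can fail for $n$ affinely independent base points.

*Proof.* By Lemma 1(a), the function is realizable along $E-\sum_i\xi_{0i}\partial_i$ for each base point $\xi_0$. The differences of these fields span all constant fields, so Theorem 4 applies.

For the second claim, take the origin and the last $n-1$ standard basis vectors, and let $\phi=\frac12\xi_2(\xi_2-1)\psi$ with $\psi$ from Example 2. Translation by any of these points preserves $\psi$, and the polynomial factor vanishes at each of them. Example 2 therefore gives a representation for each base point. Since $\partial_1^s\partial_2^2\phi(0)=1/(s+1)$, the function is not rationally closed. ∎

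## V. Conclusion

For functions on $\mathbb R^n$ with $n\ge2$, the representation theorem of [2] extends from nonsingular DA functions to rationally closed functions, and no larger class of representable functions is invariant under the single map $T$. Any function representable in both coordinate systems is already represented by the construction of [2], whose states are the argument and derivatives of the function. Representations of non-DA functions do not survive the shear $S$, and the corresponding lower bound on the state dimension has the optimal exponent. We have not characterized the functions that are representable in one fixed coordinate system, and the proof of Theorem 4 gives no explicit bound on the order $\ell$.
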